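# APPROXIMATE OUTAGE CAPACITY OF DENSE MISO INTERFERENCE CHANNELS WITH STRONG QUASI-STATIC CROSS LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the Shannon limit of a $K$-user multiple-input single-output interference channel under quasi-static Rayleigh fading, where the receivers know their channels and the transmitters know only the covariances. Outage constrained designs for this channel presuppose Gaussian signaling and single-user detection. We prove that these choices are asymptotically lossless in dense networks, in which the cross-link covariances at every receiver match one of a bounded number of profiles up to a constant factor. No link needs to be weak. For a fixed number of antennas, every achievable rate tuple is matched by Gaussian space-time signaling with single-user detection, up to an added outage probability $\beta$ and an average loss of $O(\beta^{-1}K^{-1/60}\log(2+\eta))$ nats per user. Here $\eta$ measures the total interference-to-noise ratio. When each transmitter has the same isotropic covariance toward all unintended receivers, a scalar power control problem gives the weighted sum outage capacity to within $O(K^{-1/120}\log(2+\eta))$ per user, for bounded weights and outage tolerances bounded away from 0 and 1.

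***Index Terms***— Interference channel, outage capacity, quasi-static fading, single-user detection, interference pricing

## 1. INTRODUCTION

Coordinated wireless transmission is commonly modeled by the multiple-input single-output interference channel (MISO IFC). When the transmitters have only channel distribution information (CDI), rates are chosen before the fading is known, and reliability is measured by outage probabilities. Li, Chang, Lin and Chi [1] used interference pricing to optimize the weighted sum rate under such constraints, a problem proved NP-hard in [2]. These works fix the architecture in advance: codebooks are Gaussian, and receivers treat interference as noise. They leave open how much this architecture loses, given that interference consists of codewords that might be decoded or aligned.

For constant gains, single-user detection attains the sum capacity when the total interference is weak enough [3, 4]. It comes within $\log(3K)$ bits of the capacity region when each direct link exceeds, in dB, the strongest interference that its user causes plus the strongest that it receives [5]. Upper bounds for large $K$ appear in [6]. With stronger interference, single-user detection can be far from optimal. For known symmetric gains, lattice alignment gives each user the generalized degrees of freedom of the two-user channel, however large $K$ is, except when cross and direct links have equal strength [7, 8].

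Davoodi and Jafar [9] showed that these alignment gains disappear under finite precision channel knowledge. Their bounds hold up to $o(\log\mathrm{SNR})$ and assume that the gains at different channel uses have a bounded joint density. Quasi-static fading violates this assumption, since one draw of the gains lasts for an arbitrarily long codeword. The distinction matters, because coherence time can change the degrees of freedom [10]. Outage bounds for the quasi-static model with two users are given in [11].

In this paper, we prove a converse for quasi-static fading with many users and cross links of any strength. It applies to dense networks, in which the receivers fall into few statistical types (Definition 1). The average gap to Gaussian space-time signaling with single-user detection is a vanishing fraction of $\log(2+\eta)$, at the cost of a vanishing increase in outage. The bound therefore covers both finite SNR and the degrees-of-freedom limit. For isotropic cross links that do not depend on the receiver, we obtain an explicit asymptotic capacity formula.

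The proof has three steps. A price on interference selects low-rate side information about each codeword. The random channel phases then allow rescaled copies of the interferers to be added at little cost in entropy. These copies act like Gaussian noise, which is strong enough for a central limit theorem to apply uniformly in the blocklength.

The first step is a variational form of the pinning method [12, 13]. The second uses the entropy inequality of [14], and borrows the ideas of combining dilates from sum-product theory [15] and of filling scales by convolution from [16]. The third is in the spirit of the Fisher information approach of [17].

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

There are $K\ge2$ transmitters with $N_t$ antennas each and $K$ single-antenna receivers. The channels $h_{ki}\sim\mathcal{CN}(0,Q_{ki})$ from transmitter $k$ to receiver $i$ are independent and remain fixed over a block of $n$ symbols. The covariances are scaled so that all noise variances equal one. Logarithms are natural.

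A codeword is $x=(x_1,\dots,x_{N_t})\in\mathbb C^{N_tn}$, where $x_a\in\mathbb C^n$ is sent from antenna $a$. For $h\in\mathbb C^{N_t}$ and an $N_tn\times N_tn$ matrix $W$, write
$$x[h]=\sum_a\bar h_ax_a,\qquad W[h]=(h^H\otimes I_n)\,W\,(h\otimes I_n).$$
If transmitter $k$ sends the codeword $x_k$, receiver $i$ observes
$$y_i=x_i[h_{ii}]+z_i,\qquad z_i=\sum_{k\ne i}x_k[h_{ki}]+\nu_i,\qquad \nu_i\sim\mathcal{CN}(0,I_n).\tag{1}$$

The messages are independent and uniform. Codebook $k$ has $\lceil e^{nR_k}\rceil$ codewords of average energy at most $nP_k$, and it does not depend on the channel realization. Decoder $i$ knows $H_i=(h_{ki})_k$. Let $\mathrm{err}_i(H_i)$ be its error probability given $H_i$.

A rate tuple is achievable with outage tolerances $\epsilon=(\epsilon_i)$ if some sequence of codes satisfies
$$\operatorname{Prob}\{\mathrm{err}_i(H_i)>\delta_n\}\le\epsilon_i+\delta_n\quad\text{for all } i,\qquad \delta_n\to0.\tag{2}$$
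The outage capacity region $\mathcal C(\epsilon)$ is the closure of the set of achievable tuples.

A *Gaussian scheme* consists of a length $n$ and space-time covariances $W_k\succeq0$ with $\operatorname{Tr}W_k\le nP_k$. With single-user detection it supports the rates
$$r_i(H_i)=\frac1n\log\frac{\det\big(I+\sum_kW_k[h_{ki}]\big)}{\det\big(I+\sum_{k\ne i}W_k[h_{ki}]\big)}.\tag{3}$$
Let $\mathcal R(\epsilon)$ consist of the tuples $R\ge0$ for which some Gaussian scheme has $\operatorname{Prob}\{r_i<R_i\}\le\epsilon_i$ for all $i$. The usual random coding argument gives $\mathcal R(\epsilon)\subseteq\mathcal C(\epsilon)$. The problem in [1] maximizes a weighted sum rate over schemes with $n=1$ and rank-one $W_k$.

**Definition 1** *The network is $(G,\kappa)$-dense if there are $G$ profiles $(T_1^g,\dots,T_K^g)$ of positive semidefinite matrices such that each receiver $i$ has a profile $g$ with*
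$$T_k^g\preceq Q_{ki}\preceq\kappa T_k^g\quad\text{for all }k\ne i.$$
*We then set $\eta=\max_g\sum_kP_k\lambda_{\max}(T_k^g)$.*

The direct links, the powers and the strengths of the profiles are unrestricted. For example, take planar path loss proportional to $(1+\text{distance})^{-a}$, equal noise levels, and cross-link correlation matrices with eigenvalues in a fixed positive interval. Then $\kappa$ is a constant, and $G$ can be taken as the number of unit cells containing a receiver.

## 3. THE CAPACITY LIMIT

The first theorem bounds the gain of arbitrary codes over Gaussian schemes.

**Theorem 1** *Let the network be $(G,\kappa)$-dense, and let $0<\beta<1$. For every $R\in\mathcal C(\epsilon)$ there is $R'\in\mathcal R(\epsilon+\beta)$ with*
$$\frac1K\sum_{i}(R_i-R_i')^+\le\frac{cG}{\beta}\,K^{-1/60}\log(2+\eta),$$
*where $c$ depends only on $N_t$ and $\kappa$.*

For isotropic cross links, the space-time optimization can also be carried out. Define the best single-link outage gain by
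$$q_i(\epsilon)=\max\big\{t:\ \operatorname{Prob}\{h_{ii}^HWh_{ii}<t\}\le\epsilon\ \text{ for some } W\succeq0,\ \operatorname{Tr}W=1\big\}.$$

**Theorem 2** *Suppose that $Q_{ki}=b_kI$ for all $i\neq k$, and put $\eta=\sum_kb_kP_k$. Let $\epsilon_i\in[\epsilon_0,1-\epsilon_0]$ with $\epsilon_0>0$, and let $\alpha_i\in[0,1]$. Set $C_\alpha=\sup_{R\in\mathcal C(\epsilon)}\sum_i\alpha_iR_i$ and*
$$M_\alpha=\sup\ \frac1n\sum_{j=1}^n\sum_{i=1}^K\alpha_i\log\Big(1+\frac{q_i(\epsilon_i)\,p_{ij}}{1+\sum_{k=1}^Kb_kp_{kj}}\Big),\tag{4}$$
*where the supremum is over $n$ and powers $p_{ij}\ge0$ with $\frac1n\sum_jp_{ij}\le P_i$. Then*
$$\frac1K\,|C_\alpha-M_\alpha|\le c\,K^{-1/120}\log(2+\eta),$$
*where $c$ depends only on $N_t$ and $\epsilon_0$.*

Suppose in addition that all users have the same $b,P,q$ and $\alpha_i=1$. Jensen's inequality, first over users and then over slots, shows that constant full power solves (4). The sum outage capacity thus satisfies
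$$\frac{C_{\rm sum}}K=\log\Big(1+\frac{qP}{1+KbP}\Big)+O\big(K^{-1/120}\log(2+KbP)\big).\tag{5}$$
The error vanishes as $K\to\infty$ whenever $\log(2+\eta)=o(K^{1/120})$. This allows every individual cross link to lie far above the noise floor.

## 4. PROPOSED PRICING-BASED CONVERSE

Throughout, $\zeta=K^{-1/60}$ and $\ell=\log(2+\eta)$. The letter $c$ denotes constants depending only on $N_t$ and $\kappa$. Differential entropy is denoted by $\mathsf h$, and
$$\operatorname{cov}(Y|V)=\mathbb E\big[(Y-\mathbb E[Y|V])(Y-\mathbb E[Y|V])^H\big].$$
The vectors $\nu\sim\mathcal{CN}(0,I)$ and $\nu_D\sim\mathcal{CN}(0,D)$ are independent of everything else.

Besides the maximum entropy bound $\mathsf h(Y|V)\le\log\det(\pi e\operatorname{cov}(Y|V))$, we use four standard facts for vectors with finite second moments. In (F3) and (F4), $\rho=\mathbb E[\nu\,|\,Y+\nu,V]$.

- **(F1)** [14] If $X,Y,Z$ are independent and $X$ contains independent nondegenerate Gaussian noise, then $\mathsf h(X+Y+Z)-\mathsf h(X+Y)\le\mathsf h(X+Z)-\mathsf h(X)$.
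- **(F2)** [18] $\frac{d}{dt}I(Y;\sqrt tY+\nu|V)=\operatorname{Tr}\operatorname{cov}(Y|V,\sqrt tY+\nu)$. In particular, this information is at most $t\operatorname{Tr}\operatorname{cov}(Y|V)$.
- **(F3)** By de Bruijn's identity and concavity [19], $\mathsf h(Y+\nu+\nu_D|V)-\mathsf h(Y+\nu|V)\le\operatorname{Tr}(D\,\mathbb E\rho\rho^H)$.
- **(F4)** By the logarithmic Sobolev inequality [20], the mean relative entropy of the law of $Y+\nu$ given $V$, with respect to $\mathcal{CN}(0,\Gamma)$, is at most $\mathbb E\|\Gamma^{-1/2}(Y+\nu-\Gamma\rho)\|^2$.

### 4.1. Selection of Side Information

Fix a code. A *description* $V_k$ is the output of an arbitrary channel with input $x_k$. These channels act independently of each other and of the fading. Put
$$W_k=\operatorname{cov}(x_k|V_k),\qquad \tilde x_k^g=\big((T_k^g)^{1/2}\otimes I\big)x_k,$$
$$\Sigma_k^g=\sum_a\operatorname{cov}(\tilde x^g_{k,a}|V_k),\qquad B^g=I+\sum_{k=1}^K\Sigma_k^g.$$
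Then $\operatorname{Tr}W_k\le nP_k$ and $\sum_k\mathbb E\|\tilde x_k^g\|^2\le n\eta$. With $\Lambda=\zeta K$, choose the descriptions to minimize
$$\sum_kI(x_k;V_k)+\Lambda\sum_g\log\det B^g.\tag{6}$$

A minimizer exists. Indeed, a description corresponds to a probability measure on the simplex of posterior laws of $x_k$, with prescribed barycenter. These measures form a weakly compact set, on which (6) is continuous. The matrix $\Lambda(B^g)^{-1}$ acts as a price on the interference left undescribed.

**Lemma 1** *The minimizer has the following properties, for each profile $g$, whose index is omitted.*

*(a) $\sum_kI(x_k;V_k)\le G\zeta Kn\ell$.*

*(b) Refine the descriptions to $(V_k,V_k^+)$, and mark the resulting matrices by primes. Then*
$$\Lambda(\log\det B-\log\det B')\le\sum_kI(x_k;V_k^+|V_k).\tag{7}$$
*If only user $k$ is refined, then*
$$\Lambda\operatorname{Tr}\big[B^{-1}(\Sigma_k-\Sigma_k')\big]\le I(x_k;V_k^+|V_k).\tag{8}$$

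*(c) $\Sigma_k\preceq2N_tB/\Lambda$.*

*Proof.* For (a), compare with constant descriptions, using $0\le\log\det B\le n\ell$. Refinement cannot increase any $B^g$, so minimality gives (7). Concavity of $\log\det$ then gives (8).

For (c), take a unit vector $v$, and let $w=v^HB^{-1/2}\tilde x_{k,a}$ have $\operatorname{cov}(w|V_k)=\sigma^2>0$. Observing $w/\sigma$ in unit noise conveys at most one nat and at least halves this variance. By (8), $\Lambda\sigma^2/2\le1$. Summing over $a$ proves (c). ∎

Theorems 1 and 2 rest on the next proposition. It says that, given these descriptions, the interference has nearly the largest entropy that its covariance permits.

**Proposition 1** *Let $V=(V_k)_k$ and $\bar B_i=I+\sum_{k\ne i}\mathbb E\,W_k[h_{ki}]$. For every receiver $i$,*
$$\mathsf h(z_i|V,H_i)\ge\log\det(\pi e\bar B_i)-c\zeta n\ell.\tag{9}$$

The proof occupies the next three subsections. The left side is at least $n\log(\pi e)$, and $\log\det\bar B_i\le n\log(1+\kappa\eta)$. We may therefore assume that $K$ exceeds any fixed absolute constant.

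### 4.2. Virtual Interferers

Fix $i$ and its profile. For $k\ne i$, write $h_{ki}=T_k^{1/2}h_k$, where $h_k\sim\mathcal{CN}(0,\tilde Q_k)$ and $I\preceq\tilde Q_k\preceq\kappa I$. Then
$$z:=z_i=\nu+\sum_{k\neq i}Y_k,\qquad Y_k=\tilde x_k[h_k].$$

A *virtual interferer* has a label $(k,h,V')$. Here $k$ is uniform on the users other than $i$, and $(h,V')$ is a fresh copy of $(h_k,V_k)$. Its signal $U$ is drawn from the law of $Y_k$ given $(h_k,V_k)=(h,V')$. Thus
$$\mathbb E\|U\|^2\le\kappa n\eta/(K-1).\tag{10}$$

Through Section 4.4, entropies of actual and virtual signals are conditioned on all descriptions, channel vectors, labels and scale factors. Informations involving $U$ are conditioned in the same way. Put $\Theta=\lceil K^{1/3}\rceil$.

**Lemma 2** *For every $\theta\in[0,\Theta]$,*
$$\mathsf h(z+\theta U)-\mathsf h(z)\le c\,\Theta K^{-1/2}n\ell.$$

*Proof.* Let $\iota_k=\mathsf h(z)-\mathsf h(z-Y_k)$. By (F1), $\iota_k$ is at most the entropy gained by adding $Y_k$ to $\nu+\sum_{j<k,\,j\ne i}Y_j$. These gains telescope, so
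$$\sum_{k\ne i}\iota_k\le\mathsf h(z)-\mathsf h(\nu)\le cn\ell.$$

Let $u\in\mathbb C$ with $|u|=1$. Given the index $k$ in the label, (F1) gives
$$\mathsf h(z+uU)-\mathsf h(z)\le\mathsf h(z-Y_k+uU)-\mathsf h(z-Y_k)=\iota_k.$$
The equality holds because $uU$ is a fresh signal of user $k$ sent through the channel $\bar uh$, which has the same law as $h_k$. Averaging over $k$,
$$\mathsf h(z+uU)-\mathsf h(z)\le cn\ell/K.\tag{11}$$

Since $\Theta\ge2$, we can write $\theta=u_1+\dots+u_\Theta$ with all $|u_m|=1$. Let $J=\lfloor\sqrt K\rfloor$. Let $S_1,\dots,S_\Theta$ each be a sum of $J$ new copies of $U$. All these copies share the label of $U$ and are independent given that label. Put $X=\sum_mu_mS_m$. By (F1) and (11),
$$\mathsf h(z+X)-\mathsf h(z)\le c\,\Theta Jn\ell/K.\tag{12}$$

Split the noise as $\nu=\sum_mu_m\nu^{(m)}$, with independent $\nu^{(m)}\sim\mathcal{CN}(0,I/\Theta)$. Then
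$$z+X+\theta U=\sum_{k\ne i}Y_k+\sum_mu_m\big(S_m+U+\nu^{(m)}\big).$$
The bracketed vectors are independent given $U$ and the label. Data processing therefore gives
$$\mathsf h(z+X+\theta U)-\mathsf h(z+X)=I(U;z+X+\theta U)\le\Theta\,I(U;S_1+U+\nu^{(1)}).$$

Let $\phi(j)$ be the entropy of $\nu^{(1)}$ plus $j$ copies of $U$ with a common label. By (F1), $\phi$ is concave in $j$. Using (10) and $\Theta J\le K-1$,
$$I(U;S_1+U+\nu^{(1)})=\phi(J+1)-\phi(J)\le\frac{\phi(J)-\phi(0)}J\le\frac nJ\log(1+\kappa\eta).$$
Combine this with (12) and $\mathsf h(z+\theta U)\le\mathsf h(z+X+\theta U)$. ∎

### 4.3. Conversion to Gaussian Noise

We need a central limit estimate that is uniform in $n$. Call a pair $(Y,O)$ *phase symmetric* if, for all $|u|=1$, the conditional laws of $uY$ and of $Y$ given $O$ are equally distributed as random measures. Actual and virtual interferers have this property when $O$ consists of their channel and description, or their label. It is preserved by complex-linear maps of $Y$, and by appending $\sqrt tY+\nu$ to $O$.

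**Lemma 3** *Let $(Y_l,O_l)$, $l=1,\dots,L$, be independent phase symmetric pairs, with $Y_l\in\mathbb C^n$ square integrable. Put $\gamma=L^{1/3}$, $O=(O_l)_l$ and*
$$M_l(t)=\operatorname{cov}(Y_l|O_l,\sqrt tY_l+\nu),$$
$$A=\sum_lM_l(0),\qquad A'=\sum_lM_l(\gamma+1),\qquad \omega=\operatorname{Tr}(A-A').$$

*(a) $\mathsf h(\sum_lY_l+\nu\,|\,O)\ge\log\det(\pi e(I+A))-3\omega$.*

*(b) If $\rho_0=\mathbb E[\nu|\sum_lY_l+\nu,O]$ satisfies $\mathbb E\rho_0\rho_0^H\succeq\zeta I$, then $\zeta\operatorname{Tr}A'\le n+\sqrt{2n\omega}$.*

Lemma 3 is proved in the Appendix. Now set
$$\gamma=\lceil\zeta^{-3}\rceil,\qquad L=\gamma^3,\qquad s=\zeta^{18},\qquad t_1=(2\gamma+1)\Theta^2.$$
For large $K$, these satisfy
$$L\Theta K^{-1/2}\le c\zeta,\qquad L\Theta^2\le K,\qquad \zeta^{17}K\le t_1\le c\zeta^{17}K,\qquad t_1\le K.\tag{13}$$

Take $L$ independent virtual interferers $U_l$. Give them independent scale factors $\theta_l=\Theta e^{-w_l/2}$, with $w_l$ uniform on $[0,\ell]$, and let $S=\sum_l\theta_lU_l$.

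**Lemma 4** $\ \mathsf h(S+\nu+\nu_{sB})-\mathsf h(S+\nu)\le c\zeta n\ell$.

*Proof.* We find a noise covariance $C$ that can be added to $S$ cheaply, and then use the prices to compare $C$ with $B$.

*Step 1: choice of $C$.* Let $C$ maximize
$$\zeta\log\det C-\mathsf h(S+\nu_C)\qquad\text{over } C\succeq I.$$
The objective is continuous. Since $\mathsf h(S+\nu_C)\ge\log\det(\pi eC)$ and $\zeta\le1/2$, the maximum is attained. Comparison with $C=I$, together with (10) and (13), gives
$$(1-\zeta)\log\det C\le\mathsf h(S+\nu)-\mathsf h(\nu)\le cn\ell.$$
The same comparison then gives
$$\mathsf h(S+\nu_C)-\mathsf h(S+\nu)\le\zeta\log\det C\le c\zeta n\ell.\tag{14}$$

Let $\rho$ be the conditional mean of $\nu$ given $C^{-1/2}S+\nu$, the labels and the scale factors. For $D\succeq0$ and $t>0$, compare $C$ with $C^{1/2}(I+tD)C^{1/2}$. Maximality and (F3) give
$$\zeta\log\det(I+tD)\le t\operatorname{Tr}(D\,\mathbb E\rho\rho^H).$$
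Letting $t\to0$, we obtain
$$\mathbb E\rho\rho^H\succeq\zeta I.\tag{15}$$

*Step 2: little information passes through the noise $C$.* Apply Lemma 3(b) to the vectors $\theta_lC^{-1/2}U_l$. Let $O_l$ consist of the label, the factor $\theta_l$, and the observation of $\sqrt\gamma\,\theta_lC^{-1/2}U_l$ in fresh unit noise. Further conditioning only increases the matrix in (15), so the hypothesis holds.

The observation in $O_l$ gives $M_l(0)\preceq I/\gamma$, and hence $\omega\le\gamma^2n$. Thus $\zeta\operatorname{Tr}A'\le3\gamma n$, and
$$(2\gamma+1)\operatorname{Tr}A'/L\le9n/(\zeta\gamma)\le9\zeta^2n.\tag{16}$$

Define $\mathcal I(t)=I(U;\sqrt tC^{-1/2}U+\nu)$. The two observations entering $M_l(\gamma+1)$ are equivalent to a single one with precision $2\gamma+1$. By (F2), the left side of (16) is the mean of $t\mathcal I'(t)$ at $t=t_1e^{-w_l}$. This mean equals
$$\big[\mathcal I(t_1)-\mathcal I(t_1e^{-\ell})\big]/\ell.$$
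Also $\mathcal I(t_1e^{-\ell})\le c\zeta^{17}n$, by (F2), (10), (13) and $C\succeq I$. Therefore
$$\mathcal I(t_1)\le c\zeta^2n\ell.\tag{17}$$

*Step 3: comparison of $C$ with $B$.* For $k\ne i$, let $V_k^+$ consist of $N_t+1$ pairs
$$\big(h,\ \sqrt{t_1}\,C^{-1/2}\tilde x_k[h]+\nu\big),$$
each with fresh noise and a fresh $h\sim\mathcal{CN}(0,\tilde Q_k)$. Let $V_i^+$ be $\tilde x_i$ observed in unit white noise. The pairs are independent given $x_k$, so
$$\sum_kI(x_k;V_k^+|V_k)\le(N_t+1)(K-1)\mathcal I(t_1)+N_tn\ell.$$
By (7) and (17),
$$\log\det B-\log\det B'\le c\zeta n\ell.\tag{18}$$

For $k\ne i$, let $F$ be the matrix whose columns are the $N_t+1$ fresh channels. Least squares recovers $\tilde x_k$ with error covariance $(FF^H)^{-1}\otimes C/t_1$. The complex inverse Wishart mean is $\mathbb E(FF^H)^{-1}=\tilde Q_k^{-1}\preceq I$. Hence $\Sigma_k'\preceq N_tC/t_1$.

Also $\Sigma_i'\preceq N_tI$, so $B'\preceq3N_t(K/t_1)C$. By (13), it follows that $sC^{-1}\preceq3N_t\zeta(B')^{-1}$. Since $B'\preceq B$, all eigenvalues of $(B')^{-1}B$ are at least one. Thus
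$$\log\det(I+sC^{-1}B)\le\log\det B-\log\det B'+3N_t\zeta n\le c\zeta n\ell.\tag{19}$$

Finally, $C\succeq I$ and (F1) give
$$\mathsf h(S+\nu+\nu_{sB})\le\mathsf h(S+\nu_C+\nu_{sB})\le\mathsf h(S+\nu_C)+\log\det(I+sC^{-1}B).$$
The lemma follows from (14) and (19). ∎

### 4.4. Proof of Proposition 1

By (F1), Lemma 2 and (13),
$$\mathsf h(z+S)-\mathsf h(z)\le c\zeta n\ell.$$
By (F1) and Lemma 4, adding $\nu_{sB}$ to $z+S$ raises its entropy by at most $c\zeta n\ell$. Removing $S$ cannot raise the entropy, so
$$\mathsf h(z+\nu_{sB})\le\mathsf h(z)+c\zeta n\ell.\tag{20}$$

Let $C_1=I+sB$. Apply Lemma 3(a) to the $K-1$ actual interferers $C_1^{-1/2}Y_k$, with $O_k=(V_k,h_k)$ and $\gamma_1=(K-1)^{1/3}$ in place of $\gamma$. This gives
$$\mathsf h(z+\nu_{sB})\ge\log\det(\pi e(\bar B_i+sB))-3\omega.\tag{21}$$

To bound $\omega$, fix $h_k$ and take $V_k^+=\sqrt{\gamma_1+1}\,C_1^{-1/2}Y_k+\nu$. By (F2), the Cauchy–Schwarz inequality and $C_1\succeq sB$,
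$$I(x_k;V_k^+|V_k)\le(\gamma_1+1)s^{-1}\|h_k\|^2\operatorname{Tr}(B^{-1}\Sigma_k).$$
Similarly, the resulting decrease in the mean square error of $C_1^{-1/2}Y_k$ is at most
$$s^{-1}\|h_k\|^2\operatorname{Tr}[B^{-1}(\Sigma_k-\Sigma_k')].$$
Apply (8), average over $h_k$, and sum over $k$. Since $\mathbb E\|h_k\|^4\le c$ and $\sum_k\operatorname{Tr}(B^{-1}\Sigma_k)\le n$, we get
$$\omega\le\frac{cK^{1/3}n}{s^2\Lambda}=c\zeta^3n.$$
Together with (20) and (21), this proves (9). ∎

### 4.5. Proof of Theorem 1

Take a code satisfying (2), with $n$ large, and select descriptions by (6). The matrices $W_k$ form a Gaussian scheme.

For a fixed realization of $H_i$, put
$$B_H=I+\sum_{k\ne i}W_k[h_{ki}],\qquad D_i(H_i)=\log\det(\pi eB_H)-\mathsf h(z_i|V).$$
The maximum entropy bound gives $D_i\ge0$. Jensen's inequality and (9) give $\mathbb ED_i\le c\zeta n\ell$.

The codewords are independent given $V$. Hence, for each fixed $H_i$,
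$$I(x_i;y_i)\le I(x_i;V_i)+\mathsf h(y_i|V)-\mathsf h(z_i|V)\le I(x_i;V_i)+nr_i(H_i)+D_i(H_i).\tag{22}$$
By Fano's inequality and (2),
$$I(x_i;y_i)\ge(1-\delta_n)nR_i-\log2\tag{23}$$
outside a set of channels of probability $\epsilon_i+\delta_n$. By Markov's inequality, $D_i\le2c\zeta n\ell/\beta$ outside a set of probability $\beta/2$.

Once $\delta_n\le\beta/2$, the rates
$$R_i'=\Big[(1-\delta_n)R_i-\frac{\log2+I(x_i;V_i)}n-\frac{2c\zeta\ell}\beta\Big]^+$$
therefore belong to $\mathcal R(\epsilon+\beta)$. Average over $i$ and use Lemma 1(a). Enlarging $c$ absorbs the terms that vanish with $n$, and also covers the closure in the definition of $\mathcal C(\epsilon)$. ∎

## 5. ISOTROPIC CROSS LINKS AND DISCUSSIONS

### 5.1. Proof of Theorem 2

Here $G=\kappa=1$, and constants may also depend on $\epsilon_0$. Put $\beta=\epsilon_0\sqrt\zeta/4$.

We first control the dependence of $q_i$ on the outage level. A nonzero form $h_{ii}^HWh_{ii}$ is a positive combination of independent exponential variables, so its density is log-concave. Its negative log survival function is thus convex and vanishes at zero. It follows that
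$$q_i(\epsilon)\le q_i(\epsilon')\le q_i(\epsilon)\,\frac{\log(1-\epsilon')}{\log(1-\epsilon)}\qquad(\epsilon<\epsilon').$$
Consequently, replacing every $\epsilon_i$ in (4) by $\epsilon_i+2\beta$, or by $\epsilon_i-\beta$, changes $M_\alpha$ by at most $cK\beta$.

*Upper bound.* Keep the notation of Section 4.5. Let $X_k=\sum_a\operatorname{cov}(x_{k,a}|V_k)$, so that $\Sigma_k=b_kX_k$ and $\bar B_i=B-\Sigma_i$. Define
$$\Pi=B^{-1}-(B+W_i[h_{ii}])^{-1},$$
$$D_i'=\log\det(\pi eB)+\operatorname{Tr}[B^{-1}(B_H-B)]-\mathsf h(z_i|V).$$
Concavity of $\log\det$ shows that $D_i'\ge0$ and that
$$\mathsf h(y_i|V)-\mathsf h(z_i|V)\le\log\det(I+B^{-1}W_i[h_{ii}])+D_i'+\operatorname{Tr}[\Pi(B-B_H)].\tag{24}$$

We have $\log\det B-\log\det\bar B_i\le c\zeta n\ell$. This follows from Lemma 1(c) if $\Lambda\ge4N_t$, and from $\log\det B\le n\ell$ otherwise. Thus (9) gives $\mathbb ED_i'\le c\zeta n\ell$.

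Given $h_{ii}$, the last term in (24) is a constant minus a sum of independent Gaussian quadratic forms. Since $0\preceq\Pi\preceq B^{-1}$, Lemma 1(c) bounds its mean and variance by
$$0\le\operatorname{Tr}(\Pi\Sigma_i)\le2N_tn/\Lambda,\qquad\sum_k[\operatorname{Tr}(\Pi\Sigma_k)]^2\le2N_tn^2/\Lambda.$$
So the last two terms in (24) total at most $c\zeta n\ell/\beta$ with probability at least $1-\beta$.

Now let $q=q_i(\epsilon_i+2\beta)$ and $\Gamma=B+qX_i$. We can write $\operatorname{Tr}(\Gamma^{-1}W_i[h])=h^H\tilde Wh$, where $\tilde W\succeq0$ and $\operatorname{Tr}\tilde W=\operatorname{Tr}(\Gamma^{-1}X_i)$. By concavity,
$$\log\det(B+W_i[h_{ii}])\le\log\det\Gamma+h_{ii}^H\tilde Wh_{ii}-q\operatorname{Tr}\tilde W.$$
By the definition of $q$, the last two terms have nonpositive sum with probability at least $\epsilon_i+2\beta$.

For $\delta_n<\beta$, some channel realization satisfies both of these events and (23). The first inequality in (22) then gives
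$$(1-\delta_n)nR_i-\log2\le I(x_i;V_i)+\log\det(B+qX_i)-\log\det B+c\zeta n\ell/\beta.$$

Work in an eigenbasis of $B$, and let $p_{kj}$ be the diagonal entries of $X_k$. These satisfy the power constraints, and $B_{jj}=1+\sum_kb_kp_{kj}$. Hadamard's inequality bounds the difference of log-determinants by $\sum_j\log(1+qp_{ij}/B_{jj})$. Sum with weights $\alpha_i$, use Lemma 1(a), and let $n\to\infty$. This gives
$$C_\alpha\le M_\alpha+cK(\beta+\zeta\ell/\beta)\le M_\alpha+cK\sqrt\zeta\,\ell.$$

*Lower bound.* Take powers feasible for (4). Put $\tau_j=1+\sum_kb_kp_{kj}$ and $\delta=K^{-2/3}$. Cap the powers at
$$p_{kj}'=\min(p_{kj},\delta\tau_j/b_k),$$
with no cap when $b_k=0$. In slot $j$, capping the numerators in (4) loses at most $\sum_kb_kp_{kj}/(\delta\tau_j)\le1/\delta$.

Let $W_k^\star$ attain $q_k(\epsilon_k-\beta)$, and use the Gaussian scheme $W_k^\star\otimes\operatorname{diag}(p'_{k1},\dots,p'_{kn})$. The interference plus noise $I_{ij}$ at receiver $i$ in slot $j$ has mean at most $\tau_j$ and variance at most $\delta\tau_j^2$. Hence $\mathbb E(I_{ij}/\tau_j-1)^+\le\sqrt\delta$.

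For $a\ge0$,
$$\log(1+a/I_{ij})\ge\log(1+a/\tau_j)-(I_{ij}/\tau_j-1)^+.$$
Markov's inequality therefore shows that, with probability at least $1-\epsilon_i$,
$$r_i\ge\frac1n\sum_j\log\Big(1+\frac{q_i(\epsilon_i-\beta)p_{ij}'}{\tau_j}\Big)-\frac{\sqrt\delta}\beta.$$
Thus $C_\alpha\ge M_\alpha-cK\beta-K^{2/3}(1+1/\beta)\ge M_\alpha-cK\sqrt\zeta\,\ell$. ∎

### 5.2. Discussions

*Degrees of freedom.* In (5), take $N_t=1$, unit direct gains and $b=P^{a-1}$ with $a>0$, and let $P\to\infty$. The per-user generalized degrees of freedom lie within $caK^{-1/120}$ of $(1-a)^+$. For known symmetric gains they equal $1-a/2$ when $2/3\le a<1$, for every $K$ [7]. So uncertainty that is frozen over the whole codeword already removes this alignment gain in large networks.

*Beamforming.* The rank-one restriction of [1] enters (4) only through $q_i$. For $Q_{ii}=I_4$ and $\epsilon_i=0.1$, one beam has outage gain $0.105$, while $W=I/4$ has gain $0.436$. Under Theorem 2, Gaussian signaling and single-user detection are asymptotically lossless, whereas restricting $q_i$ to one beam can cost more than 6 dB.

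*Limitations.* The logarithm in Theorem 2 is necessary. For $N_t=1$ with all gains and weights equal to one, time division achieves the sum rate $\log(1+q\eta)$, while $M_\alpha\le q$. The per-user error is thus at least of order $K^{-1}\log\eta$ as $\eta\to\infty$. The exponents $1/60$ and $1/120$ are not optimized, and they are too small to give useful numerical bounds at practical $K$. The guarantees are averages over users, and Theorem 1 allows space-time covariances of unbounded length. We make no claim for networks in which each receiver has its own dominant interferers.

## 6. APPENDIX: PROOF OF LEMMA 3

Take independent standard Gaussian vectors $\nu_l$, and define
$$F_l=(O_l,\sqrt\gamma Y_l+\nu_l),\qquad m_l=\mathbb E[Y_l|F_l],\qquad\hat Y_l=\mathbb E[Y_l|F_l,Y_l+\nu].$$
With $F=(F_l)_l$, put
$$Z=\nu+\sum_l(Y_l-m_l),\qquad\rho=\mathbb E[\nu|Z,F],\qquad\Delta=\sum_l(\hat Y_l-m_l)-A'\nu.$$

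The pair $(Z,F)$ is a function of $(F_l,Y_l+\nu)$ and of variables independent of $(Y_l,F_l,\nu)$. Therefore $\mathbb E[Y_l|Z,F]=\mathbb E[\hat Y_l|Z,F]$. Taking the conditional mean of $Z$ gives
$$Z=(I+A')\rho+\mathbb E[\Delta|Z,F].\tag{25}$$

We claim that $\mathbb E\|\Delta\|^2\le2\omega$. Let
$$\xi=(\sqrt\gamma\,\nu_l+\nu)/\sqrt{\gamma+1}.$$
This vector is standard Gaussian, and $y=\sqrt{\gamma+1}\,Y_l+\xi$ is a sufficient statistic for the two observations of $Y_l$. Thus $\hat Y_l=\mathbb E[Y_l|O_l,y]$, and
$$\omega_l:=\operatorname{Tr}[M_l(0)-M_l(\gamma+1)]=\mathbb E\|\hat Y_l-\mathbb E[Y_l|O_l]\|^2\ge\mathbb E\|\hat Y_l-m_l\|^2.$$
Given $\nu$, the vectors $\hat Y_l-m_l$ are independent. Hence
$$\mathbb E\|\Delta\|^2\le\omega+\mathbb E\Big\|\sum_lg_l\Big\|^2,\qquad g_l=\mathbb E[\hat Y_l-m_l|\nu]-M_l(\gamma+1)\nu.\tag{26}$$

Let $f(\xi)=\mathbb E[\hat Y_l-\mathbb E[Y_l|O_l]\mid\xi]$. Then
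$$\mathbb E\|f\|^2\le\omega_l,\qquad\mathbb E[\hat Y_l-m_l|\nu]=\mathbb E[f(\xi)|\nu].$$
Phase symmetry gives $f(u\xi)=uf(\xi)$ for $|u|=1$. So the Hermite expansion of $f$ has only odd degrees, and its part of degree one is complex-linear. By the independence of $Y_l$ and $\xi$ and the orthogonality principle, the matrix of that part is
$$\mathbb E[f\xi^H]=\mathbb E\big[(\hat Y_l-Y_l)(y-\sqrt{\gamma+1}\,Y_l)^H\big]=\sqrt{\gamma+1}\,M_l(\gamma+1).$$

By Mehler's formula, conditioning on $\nu$ replaces $\xi$ by $\nu$ and multiplies the part of degree $d$ by $(\gamma+1)^{-d/2}$. The part of degree one becomes exactly $M_l(\gamma+1)\nu$. The remaining degrees are at least three, so $\mathbb E\|g_l\|^2\le\gamma^{-3}\omega_l$. Consequently,
$$\mathbb E\Big\|\sum_lg_l\Big\|^2\le L\gamma^{-3}\omega=\omega,$$
and (26) proves the claim.

For (a), apply (F4) with $\Gamma=I+A'$. By (25), the mean relative entropy of $Z$ given $F$, with respect to $\mathcal{CN}(0,\Gamma)$, is at most $2\omega$. Since $\mathbb EZZ^H=I+\sum_lM_l(\gamma)\succeq\Gamma$,
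$$\mathsf h\Big(\sum_lY_l+\nu\,\Big|\,O\Big)\ge\mathsf h(Z|F)\ge\log\det(\pi e\Gamma)-2\omega.$$
Finally, concavity gives $\log\det(I+A)-\log\det\Gamma\le\omega$.

For (b), $\rho$ is conditioned on more than $\rho_0$, so $\mathbb E\rho\rho^H\succeq\zeta I$. Also $\mathbb E\rho^HZ=\mathbb E\nu^HZ=n$ and $\mathbb E\|\rho\|^2\le n$. Taking the inner product of (25) with $\rho$ gives
$$n\ge\zeta\operatorname{Tr}A'-\sqrt{2n\omega}.\qquad ∎$$
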